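# On Finding Near-Optimal Policies for Markovian Decision Processes by Simulating Few States

Claude

*Autonomous unpublished manuscript*

**Abstract**

A simulation method is given that returns, with certainty, an ε-optimal policy for the average reward of a Markovian Decision Process. The state space may be infinite, and policies need not be irreducible or even stable. On every model, the expected number of states inspected is within a constant factor of the number that any error-free method must inspect under a looser prior bound. The amount of loosening required is determined exactly, and a bound of optimal order is obtained for the number of simulated transitions.

**1. Introduction.** Suppose that a policy with nearly optimal average reward is sought for a Markovian Decision Process that is too large for its evaluation equations to be solved. Burnetas and Katehakis [4, Theorem 3.2] showed that simulation can replace these equations with no risk of error. If the state space is finite and all policies are irreducible, their algorithm stops with probability one and returns an ε-optimal policy. It uses the transition law to convert estimates into sure bounds. It needs these bounds at every state, and no limit on its duration is given.

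In this paper we keep the certainty of the answer, replace finiteness and irreducibility by two drift inequalities, and bound the work. The bound does not involve the size of the state space. It compares the algorithm, on each model separately, with the shortest proof that some policy is ε-optimal.

To illustrate, suppose that a Lyapunov function supplies prior bounds ±u on the differential rewards, and that each state has at least two actions. Let N(κ) be the least number of states whose data prove that some policy is ε-optimal when the upper bound is weakened to κu. No error-free method with that prior information can inspect fewer states, even if it is designed for the model at hand. Our algorithm has a parameter ζ ∈ (0,1], and the set B of states that it inspects satisfies

$$N(1)\le E|B|\le \frac{\kappa+1}{\kappa-3-20\zeta}\,N(\kappa)\qquad\text{for all }\kappa>3+20\zeta. \tag{1.1}$$

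For κ ≤ 3 no algorithm achieves any finite ratio.

Section 2 introduces the model and the benchmark. Section 3 presents the algorithm and analyzes it, given a comparison function with two properties. Section 4 constructs such functions, first from the run of an arbitrary competitor, which gives the main result (Theorem 4.3), and then from recurrence conditions. Section 5 contains the lower bounds.

The analysis rests on one observation. A proof of near-optimality must exclude the possibility that the currently most promising policy earns much more in the states that the proof ignores. Hence, when that policy leaves the inspected region, it enters a state of the proof a fixed fraction of the time. Simulation thus samples from the shortest proof without knowing it.

The convergence of simulated policy iteration in finite models was studied further in [6] and [9]. Recent bounds for known transition laws [11] and for unknown ones [18], [19], [20] allow a probability of error and grow with the number of states. Updating along greedy trajectories is real-time dynamic programming [2], and its version with two bounds is due to [13]. Charging simulation steps to the decrease of the bounds appears in [8], where the result is proportional to the number of states.

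The closest work is on partial exploration. In [1], simulation gives sure bounds on the average reward of a finite model, with almost sure termination. In [12] it is shown to be NP-hard to find a smallest set that all policies are unlikely to leave. Neither paper compares the explored set with the best possible one. Such a comparison is classical for deterministic search [7], and [5] gives instance-dependent rates for discounted planning trees. We know of no earlier bound of the form (1.1) for stochastic models.

Our counting argument is modeled on Pitt's algorithm for vertex cover [15], and comparison with a handicapped competitor goes back to [17]. We also use the reduction to first passage problems in [3] and Lyapunov conditions in the manner of [10]. For the convergence of finite truncations, see [16].

**2. The Model and Background.** The state space S is countable, with a reference state 0, and S′ = S∖{0}. The action sets A(x) are finite. A *model* M specifies real rewards r(x,a) and transition vectors $p_x(a)=(p_{xy}(a))_{y\in S}$, each of finite support. The process starts at 0. For a deterministic stationary policy f, and with π ranging over all policies, let

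$$g_f=\liminf_n \frac1n E^f\sum_{t<n}r(X_t,A_t),\qquad g^*=\sup_\pi\limsup_n \frac1n E^\pi\sum_{t<n}r(X_t,A_t).$$

We call f *ε-optimal* if $g_f\ge g^*-\epsilon$.

For a function F on S′, a number λ and x ∈ S, put

$$T^a_\lambda F(x)=r(x,a)+\sum_{y\ne0}p_{xy}(a)\,(F(y)-\lambda),\qquad T_\lambda F(x)=\max_{a\in A(x)}T^a_\lambda F(x).$$

We write $T^f_\lambda$ when a = f(x). These operators are nondecreasing in F and nonincreasing in λ, and $T^a_\lambda F$ is affine in the pair (λ,F). The following bounds are classical [14].

**Lemma 2.1**

1. *If F is bounded below, $T_\lambda F\le F$ on S′ and $T_\lambda F(0)\le\lambda$, then $g^*\le\lambda$.*
2. *If F is bounded above, $T^f_\lambda F\ge F$ on S′ and $T^f_\lambda F(0)\ge\lambda$, then $g_f\ge\lambda$.*

**Proof.** Let h = F − λ on S′ and h(0) = 0. In part 1, $r(x,a)+p_x(a)h\le\lambda+h(x)$ for all x and a. The expected reward of n steps is therefore at most $n\lambda-Eh(X_n)$ under any policy. Divide by n and let n → ∞. Part 2 is symmetric. □

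Fix a policy $f_0$ and a function l ≤ 0 on S′. For a function u ≥ 1 on S′, let 𝓜(u) be the class of models for which

$$T_{-1}u\le u\quad\text{and}\quad T_1^{f_0}l\ge l\qquad\text{on }S'. \tag{2.1}$$

**Assumption 2.2**

1. The model belongs to 𝓜(u), where u, l and $f_0$ are known.
2. The rewards are normalized so that $0\le g^*\le 1/2$.

We write d = u − l for the width of the prior bounds.

**Remark 2.3** Suppose that w ≥ 0 satisfies the Lyapunov inequality

$$1+|r(x,a)|+\sum_{y\neq0}p_{xy}(a)w(y)\le w(x),\qquad x\in S,\ a\in A(x). \tag{2.2}$$

Lemma 2.1 with F = ±(w−1) gives $|g^*|\le w(0)$. After r is replaced by 1/4 + r/(4w(0)), Assumption 2.2 holds with u = −l = 2w and any $f_0$. The model then lies in 𝓜(κu) for every κ ≥ 1.

This covers every model of [4]. Give state 0 rank 0. Successively give rank j to the unranked states from which every action can lead to a rank below j. Irreducibility of all policies implies that each state receives a rank j(x) < |S|. If 2q is the least positive transition probability, then $\sum_y p_{xy}(a)q^{j(y)}\ge 2q^{j(x)}$ for x ≠ 0. Hence (2.2) holds with $w(x)=(1+\max|r|)\,q^{-|S|}(1-q^{j(x)})$ on S′ and w(0) large enough.

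An algorithm learns about the model by *inspecting* states. Inspection of x reveals r(x,a) and $p_x(a)$ for all a, and must precede any simulated transition out of x. State 0 is free. Any other state has a known price c(x) ≥ 1, and $c(C)=\sum_{x\in C}c(x)$. The main cases are c = 1 and c = d.

A *(u,η)-certificate* for M is a pair (C,f), with C ⊂ S′ finite, such that f is η-optimal in every model of 𝓜(u) that agrees with M on C ∪ {0}. Let

$$N(u,\eta)=\inf\{c(C): (C,f)\text{ is a }(u,\eta)\text{-certificate for }M\}.$$

Call an algorithm *sure* on 𝓜(u) if, for every model in this class and every value of its random numbers, any policy it returns is η-optimal. Its run is the same on all models that agree on the inspected states. Therefore it pays at least N(u,η) whenever it stops on M.

**3. The Simulation Algorithm.** Fix 0 < ε < 1/2 and 0 < ζ ≤ 1. Algorithm 𝒜(ε,ζ) maintains a finite set B ⊂ S′ of inspected states, a level λ, and functions U and L on S′.

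**Iteration 0.** Set B = ∅, λ = 1, U = u and L = l.

**Iteration n.**

1. Find the least θ ∈ [0,1] for which
$$\lambda'=(1-\theta)\lambda-\theta,\qquad U'=(1-\theta)U+\theta u$$
satisfy $T_{\lambda'}U'(0)\ge\lambda'$. Replace (λ,U) by (λ′,U′).

2. If $T_{\lambda-\epsilon}L(0)\ge\lambda-\epsilon$, stop. Return a policy f that attains $T_{\lambda-\epsilon}L$ on B ∪ {0} and equals $f_0$ elsewhere.

3. Otherwise simulate a cycle from state 0. At the current state x, choose an action a attaining $T_\lambda U(x)$. If x ≠ 0, update
$$U(x)\leftarrow T_\lambda U(x),\qquad L(x)\leftarrow T_{\lambda-\epsilon}L(x).$$
Draw the next state from $p_x(a)$. The cycle ends as soon as the state drawn is not in B. Call that state Y.

4. Let K be the largest value of d/c among the states of S′ that can be entered in one step from B ∪ {0}, with K = 1 if there are none. If Y ≠ 0, then with probability ζd(Y)/(Kc(Y)) inspect Y and add it to B.

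**Lemma 3.1** *Under Assumption 2.2 the algorithm is well defined, and the following hold on every run.*

1. *At all times $g^*\le\lambda\le1$, and on S′*
$$l\le U\le u,\qquad l\le L\le u,\qquad T_\lambda U\le U,\qquad T_{\lambda-\epsilon}L\ge L.$$
*Outside B we have U = u and L = l.*
2. *The updates in Step 3 decrease U(x) by at most 2d(x) in total, and increase L(x) by at most d(x) in total.*
3. *If the algorithm stops, (B,f) is a (u,ε)-certificate. In particular f is ε-optimal.*

**Proof.** Part 1 holds initially by (2.1). Consider Step 1. The value θ = 1 is feasible, since otherwise Lemma 2.1 would give $g^*\le-1$. The inequality $T_\lambda U\le U$ is preserved because it holds for both (λ,U) and (−1,u). If θ > 0, continuity gives $T_{\lambda'}U'(0)=\lambda'$, so $\lambda'\ge g^*$ by Lemma 2.1. Lowering λ preserves the inequality for L.

An update in Step 3 lowers U and raises L, so by monotonicity it preserves both operator inequalities. It also preserves the ranges, because $T_\lambda U\ge T_1^{f_0}l\ge l$ and $T_{\lambda-\epsilon}L\le T_{-1}u\le u$.

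For part 2, note that Step 1 multiplies 1+λ by 1−θ. This quantity starts at 2 and stays at least 1, so the values of θ sum to at most ln 2. Step 1 raises U(x) by at most θd(x). The total decrease of U(x) is therefore at most (1+ln 2)d(x). The claim for L follows from its range.

For part 3, take any model of 𝓜(u) that agrees with M on B ∪ {0}. In that model $T_\lambda U\le U$ and $T^f_{\lambda-\epsilon}L\ge L$ hold on B by part 1, and on S′∖B by (2.1). Lemma 2.1 gives $g_f\ge\lambda-\epsilon$. Applied to M itself, this shows that λ < 1, so θ was positive at some time. After the last such time $T_\lambda U(0)=\lambda$, and U has not increased since. Thus $g^*\le\lambda$ in every such model. □

To bound the work, we postulate constants 0 < ρ ≤ 1 and σ > ρ + 10ζ, a finite set C ⊂ S′, and a *comparison function* z on S′ with the following properties, where $\mu=g^*+\rho\epsilon$.

(**P₁**) $T_\mu z\le z$ on S′, and $T_\mu z(0)\le\mu$.

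(**P₂**) z ≥ l on C, and z ≥ u + σd on S′∖C.

The algorithm uses none of these objects. We extend u, l, d and z by the value 0 at state 0.

**Lemma 3.2** *Consider one cycle. Let τ be its length, $D^U$ the sum of its decreases of U, and $D^L$ the sum of its increases of L. Conditionally on the past,*

$$\epsilon E\tau\le E[d(Y)+2D^U+2D^L], \tag{3.1}$$

$$(\sigma-\rho)E\,d(Y)\le E[(1+\sigma)d(Y)1\{Y\in C\}+4D^U+2D^L]. \tag{3.2}$$

**Proof.** Let $U_t,L_t$ be the functions just before step t, and let $r_t,p_t$ be the reward and transition vector used at that step. On S′ define

$$h^U_t=U_t-\lambda,\qquad h^L_t=L_t-\lambda+\epsilon,\qquad h^z=z-\mu,$$

and let all three vanish at 0. Let $\Delta^U_t,\Delta^L_t\ge0$ be the sizes of the updates at step t, which are zero for t = 0. We claim that for t < τ,

$$\begin{aligned}
r_t+p_th^U_{t+1}&\ge\lambda+h^U_t(X_t)-2\Delta^U_t,\\
r_t+p_th^L_{t+1}&\le\lambda-\epsilon+h^L_t(X_t)+2\Delta^L_t,\\
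r_t+p_th^z&\le\mu+h^z(X_t).
\end{aligned}\tag{3.3}$$

The third line is P₁. At t = 0 the first line follows from Step 1, and the second from the failure of the test in Step 2. For t ≥ 1, the choice of action gives $r_t+p_th^U_t=U_t(X_t)-\Delta^U_t$, and $h^U_{t+1}\ge h^U_t-\Delta^U_t$ everywhere. Likewise $r_t+p_th^L_t\le L_t(X_t)+\Delta^L_t$ and $h^L_{t+1}\le h^L_t+\Delta^L_t$. This proves (3.3).

The functions with index t+1 are determined before $X_{t+1}$ is drawn, so (3.3) telescopes in expectation. The cycle stays in a finite set, on which all the functions and the total updates are bounded. Subtracting the second line from the first and summing over t < min(τ,k) bounds εE min(τ,k) uniformly in k. Hence Eτ < ∞, and we may sum over the whole cycle.

Write $Q=\sum_{t<\tau}r_t$ and τ′ = τ + 1{Y≠0}. Since U = u and L = l outside B, we obtain

$$\begin{aligned}
E[Q+u(Y)-\lambda\tau']&\ge-2ED^U,\\
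E[Q+l(Y)-(\lambda-\epsilon)\tau']&\le2ED^L,\\
E[Q+z(Y)-\mu\tau']&\le0.
\end{aligned}$$

The first two lines give (3.1), even with τ′ in place of τ. Since $\lambda\ge g^*$, the first and third give

$$E[(z-u)(Y)]\le\rho\epsilon E\tau'+2ED^U\le\rho E\,d(Y)+4ED^U+2ED^L.$$

By P₂, $z-u\ge\sigma d-(1+\sigma)d\,1_C$, and (3.2) follows. □

**Theorem 3.3** *Suppose that Assumption 2.2 holds and that a comparison function exists. Then 𝒜(ε,ζ) stops with probability one and returns an ε-optimal policy. With*

$$R=\frac{1+\sigma}{\sigma-\rho-10\zeta},\qquad \bar K=\sup_{x\in S'}\frac{d(x)}{c(x)},$$

*the final set B and the total number $\tau_{\rm tot}$ of simulated transitions satisfy*

$$E\,c(B)\le R\,c(C),\qquad E\,\tau_{\rm tot}\le\frac{7\bar K R\,c(C)}{\zeta\epsilon}. \tag{3.4}$$

**Proof.** Attach the index j to the quantities of iteration j. All sums below extend over the cycles simulated in the first n iterations. Let $b_n$ be the expected price of B after these iterations. It is finite, since only states within n steps of 0 can have been inspected. By Step 4,

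$$b_n=\zeta E\sum_j\frac{d(Y_j)}{K_j},\qquad \zeta E\sum_j\frac{d(Y_j)1\{Y_j\in C\}}{K_j}\le c(C). \tag{3.5}$$

The inequality holds because its left side is the expected price of B ∩ C.

A state x updated in iteration j belongs to B, so $K_j\ge d(x)/c(x)$. Part 2 of Lemma 3.1 now gives

$$E\sum_jD^U_j/K_j\le2b_n,\qquad E\sum_jD^L_j/K_j\le b_n. \tag{3.6}$$

The number $K_j$ is known before cycle j begins. Multiply (3.2) by $\zeta/K_j$, sum, and use (3.5) and (3.6). The result is

$$(\sigma-\rho)b_n\le(1+\sigma)c(C)+10\zeta b_n,$$

that is, $b_n\le Rc(C)$. In the same way (3.1) gives

$$\epsilon E\sum_j\tau_j/K_j\le(\zeta^{-1}+6)b_n\le7Rc(C)/\zeta. \tag{3.7}$$

Letting n → ∞ proves (3.4).

Since c ≥ 1, the set B remains finite with probability one. The $K_j$ are then bounded along the run, even if $\bar K=\infty$. By (3.7) the total number of transitions is finite with probability one. Every iteration that does not stop makes a transition, so the algorithm stops. The policy is ε-optimal by Lemma 3.1. □

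**4. The Comparison Function.** We need two facts about successive approximations. Let k(x) be the least number of steps in which x can be reached from 0, with k(x) = ∞ if it cannot be reached.

**Lemma 4.1** *Let $F_j=T_\mu^jF_0$ on S′, fix n, and put $G(x)=F_{(n+1-k(x))^+}(x)$. Then $G=F_0$ outside a finite set. If $F_1\le F_0$, then*

$$T_\mu G\le G\ \text{ on }S',\qquad T_\mu G(0)\le T_\mu F_n(0).$$

*If $F_1\ge F_0$, the reverse inequalities hold.*

**Proof.** Only finitely many states have k(x) ≤ n. If $F_1\le F_0$, the sequence $F_j$ is nonincreasing. Fix x ∈ S and let $j=(n-k(x))^+$. Every successor y ≠ 0 of x has k(y) ≤ k(x)+1, so $G(y)\le F_j(y)$. Thus $T_\mu G(x)\le T_\mu F_j(x)$. For x = 0 this is the claim. For x ≠ 0 the right side is $F_{j+1}(x)\le G(x)$. The other case is symmetric. □

**Lemma 4.2** *Consider a model in 𝓜(u′), for any function u′ ≥ 1, and let μ ∈ [0,1) be at least its optimal average reward. Then there is a function F with l ≤ F ≤ u′, $T_\mu F=F$ on S′, and $T_\mu F(0)\le\mu$.*

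**Proof.** By (2.1), $T^n_\mu l$ increases with n and stays below u′. Its limit F is a fixed point, because action sets and supports are finite.

Suppose that $T_\mu F(0)>\mu$. Then $T_\mu(T_\mu^nl)(0)>\mu$ for some n. By continuity, $T_\nu(T_\nu^nl)(0)>\nu$ for some ν ∈ (μ,1]. Lemma 4.1 gives a function G, bounded above, with $T_\nu G\ge G$ on S′ and $T_\nu G(0)>\nu$. By Lemma 2.1, a policy attaining $T_\nu G$ earns at least ν > μ, a contradiction. □

The main result follows by applying Lemma 4.2 to a model that a competitor cannot distinguish from M.

**Theorem 4.3** *Let Assumption 2.2 hold, and let each state of S′ have at least two actions. Let 0 < ρ ≤ 1 and σ > ρ + 10ζ, and let u′ ≥ u + σd be any function with M ∈ 𝓜(u′). If N(u′,ρε) is finite, then 𝒜(ε,ζ) stops with probability one and returns an ε-optimal policy. Moreover,*

$$N(u,\epsilon)\le E\,c(B)\le R\,N(u',\rho\epsilon),\qquad E\,\tau_{\rm tot}\le\frac{7\bar KR}{\zeta\epsilon}\,N(u',\rho\epsilon), \tag{4.1}$$

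*where R = (1+σ)/(σ−ρ−10ζ). In particular, the algorithm stops on every such model on which any algorithm that is sure on 𝓜(u′), with accuracy ρε, can stop.*

**Proof.** The first inequality is part 3 of Lemma 3.1. Let (C,f) be a (u′,ρε)-certificate. Form a model M′ as follows. At each x ∈ S′∖C select an action other than f(x), give it reward u′(x), and let it lead directly to 0. Leave everything else unchanged.

Since l ≤ u′, the new actions satisfy (2.1) with u′, so M′ ∈ 𝓜(u′). It agrees with M on C ∪ {0}, and f has the same average reward in both models. By the definition of a certificate, the optimal average reward of M′ is at most

$$g_f+\rho\epsilon\le g^*+\rho\epsilon=\mu<1.$$

Let z be the function that Lemma 4.2 provides for M′ at level μ. Then l ≤ z ≤ u′, and the new actions force z = u′ on S′∖C. This gives P₂.

On C ∪ {0} the operators of the two models coincide, so P₁ holds there. On S′∖C the operator of M satisfies $T_\mu z\le T_{-1}u'\le u'=z$. Thus z is a comparison function for M. Apply Theorem 3.3 and take the infimum over certificates. □

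Inequality (1.1) is the case l = −u, c = 1, ρ = 1 and u′ = κu, for which σ = (κ−1)/2. The second action is needed only because a competitor has nothing to decide at a state with one action. If certificates must also prove that the optimal reward is at most $g^*+\rho\epsilon$, the same proof applies without that hypothesis, with any action selected in M′.

The next theorem gives conditions for termination that do not mention a competitor. The algorithm need not know the functions v and u′ that appear in it.

**Theorem 4.4** *Let Assumption 2.2 hold. In each of the following cases 𝒜(ε,ζ) stops with probability one and returns an ε-optimal policy.*

1. *M ∈ 𝓜(v) for some v ≥ 1, and the set*
$$C_\epsilon=\{x\in S':\epsilon v(x)<13\,v_0\,d(x)\},\qquad v_0=\max\{1,T_0v(0)\},$$
*is finite. Then (3.4) holds for every ζ, with $C=C_\epsilon$ and R = 13.*

2. *M ∈ 𝓜(u′) for some u′ ≥ u + σd with σ > 10ζ. In addition, every deterministic stationary policy f whose return time β to state 0 has finite mean satisfies*
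$$\liminf_nE^f[(u'-l)(X_n)\,1\{\beta>n\}]=0.$$

**Proof.** Let $F^*$ be the function of Lemma 4.2 for M ∈ 𝓜(u) at level $g^*$.

In case 1 take ρ = 1, σ = 12, $s=\epsilon/v_0$ and $z=(1-s)F^*+sv$. Convexity of $T_\mu$ gives $T_\mu z\le z$ on S′ and $T_\mu z(0)\le g^*+sv_0=\mu$. Also z ≥ l + sv, which is at least l + 13d = u + 12d outside $C_\epsilon$. Theorem 3.3 applies, and its constant is 13/(11−10ζ) ≤ 13.

In case 2 choose ρ ∈ (0,1] with σ > ρ + 10ζ. The functions $F_n=T^n_\mu u'$ decrease to a fixed point F ≥ l. Let f attain $T_\mu F$ at every state. Iterating the fixed point equation gives, for n ≥ 1,

$$T_\mu F(0)-\mu=E^f\Big[\sum_{t<\min(\beta,n)}(r(X_t,A_t)-\mu)+(F(X_n)-\mu)1\{\beta>n\}\Big].$$

If ν ≤ μ and $T_\nu G\le G$ on S′, the same relation holds for (G,ν) with ≥ in place of equality. Subtraction yields

$$T_\mu F(0)-\mu\le T_\nu G(0)-\nu-(\mu-\nu)E^f\min(\beta,n)+E^f[(F-G)(X_n)1\{\beta>n\}].$$

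The choice (G,ν) = (u′,−1) shows that $E^f\beta<\infty$. The choice $(F^*,g^*)$ and the hypothesis then give $T_\mu F(0)-\mu\le-\rho\epsilon$. Hence $T_\mu F_n(0)\le\mu$ for some n. Lemma 4.1 now provides a function that satisfies P₁, is at least l, and equals u′ outside a finite set. Theorem 3.3 applies again. □

If S is finite, case 1 applies with v = u. Together with Remark 2.3, this recovers the conclusion of [4, Theorem 3.2]. If $S=\mathbb Z_+^k$, d grows at most polynomially and v grows exponentially, take c = d and ζ = 1. The expected number of inspected states is then polylogarithmic in 1/ε, and the expected number of transitions is 1/ε times a polylogarithmic factor.

Case 2 allows transient policies. Consider a queue with admission control in which each step is an arrival with probability 2/3 and a service opportunity otherwise. Let the normalized reward be $b_a-hx$ with h > 0, and let $f_0$ reject all arrivals. For large Γ, direct substitution verifies (2.1) for $l=-\Gamma x^2$ and for both $u=\Gamma(1-4^{-x})$ and $u'=2u+hx^2$. One may take σ = h/Γ. The policy that always admits is transient, and every other deterministic stationary policy stays in a finite set. Case 2 therefore applies when ζ < σ/10.

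When nothing is known except that rewards are bounded, the same comparison holds for arbitrary multichain models, provided that we solve the inspected part exactly. Let $M_B$ be M with every state of S′∖B made absorbing with reward 1. Its reachable part is finite. Starting from B = ∅, compute an optimal stationary policy f of $M_B$ and its probability q of absorption in S′∖B. If q ≤ ε, return f. Otherwise simulate f until absorption, restarting whenever absorption has become impossible. Add the absorbing state to B and repeat.

**Proposition 4.5** *Let M be any model with rewards in [0,1] and at least two actions at each state of S′. Any policy returned by this procedure is ε-optimal. Suppose that 0 < ρ < σ, that C ⊂ S′ is finite, and that some deterministic stationary policy is ρε-optimal in all models with rewards in [0,1+σ] that agree with M on C ∪ {0}. Then the procedure stops with probability one, and*

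$$E|B|\le\frac{1+\sigma}{\sigma-\rho}\,|C|.$$

**Proof.** Let $\bar g$ be the optimal reward of $M_B$. Coupling the two models until absorption gives $g^*\le\bar g\le g_f+q$, which proves the first claim.

At each state of S′∖C, turn an action not used by the certified policy into a self-loop with reward 1+σ. As in Theorem 4.3, the resulting model has optimal reward at most $g^*+\rho\epsilon$. In it, follow f until the first visit to S′∖C, and then use the loop forever.

Couple this path with that of f in $M_B$, whose average reward converges almost surely. The lower limit of the new average is larger by at least σ if the latter path is absorbed outside C. It is smaller by at most 1 if that path is absorbed in C, and is no smaller if there is no absorption. With $q_C$ the probability of absorption in C, Fatou's lemma gives

$$\bar g+\sigma(q-q_C)-q_C\le g^*+\rho\epsilon.$$

When q > ε, it follows that $q_C/q\ge(\sigma-\rho)/(1+\sigma)$. Each addition to B lies in C with at least this conditional probability, and at most |C| additions can do so. □

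**5. The Lower Bounds.** We finally show that the condition σ > ρ cannot be relaxed, and that the bounds in (4.1) have the right order. The algorithms considered here must be sure, with accuracy ε, and stop with probability one on all finite models satisfying Assumption 2.2.

**Theorem 5.1** *Fix ε ≤ 1/4, 0 < ρ ≤ 1 and σ > 0, and put u′ = u + σd.*

1. *Let c = 1. Suppose that an algorithm inspects at most R′N(u′,ρε) states on average, on every finite model in 𝓜(u′) that satisfies Assumption 2.2 and has at least two actions per state. If R′ is finite, then σ > ρ and*
$$R'\ge\frac{\sigma}{4(\sigma-\rho)}.$$

2. *Let c = d. For all integers n ≥ 1 and all W ≥ 1 there is such a model with d = 2W and nW ≤ N(u′,ρε) ≤ 2nW. On this model, every algorithm that simulates from state 0 and inspects only visited states needs at least N(u′,ρε)/(8ε) transitions on average.*

**Proof.** For part 1, choose an integer n ≥ 1 with σ(1−1/n) < ρ. Then choose γ ∈ (ε,1/2) with σ(1−1/n)γ < ρε. Let k, m ≥ 2 be integers, let W be large, and put p = γ/(2W). Besides state 0, the model has k groups of n *leaves*, one *hub*, and m *tips*.

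- At state 0, action j ≤ k has reward 1/4 − γ/2. With probability p it leads to a uniform leaf of group j, and otherwise it stays at 0.
- Each group has one *marked* leaf, which leads to 0. One marked leaf, called *good*, has reward W, and the others have reward −W. Unmarked leaves lead to the hub with reward 0.
- The hub has one action leading to each tip, with reward 0.
- Tips lead to 0. One *good* tip has reward W, and the others have reward −W.

Leaves and tips have two identical actions. Let u = −l equal W+2 on leaves, W+1 at the hub and W on tips. Then (2.1) holds for u and for u′ = (1+2σ)u. As W → ∞, a policy whose excursions end with mean reward sW earns 1/4 − (1−s)γ/2 + o(1). Thus $g^*=1/4+o(1)$.

Let C consist of the marked leaves, the whole group of the good leaf, the hub and the good tip, so that |C| = k+n+1. The policy that selects this group and the good tip stays in C ∪ {0} and earns 1/4 + o(1). In any model of 𝓜(u′) that agrees with ours there, apply Lemma 2.1 to the function equal to W on marked leaves and to u′ elsewhere. It bounds the optimal reward by 1/4 + σ(1−1/n)γ + o(1). Hence N(u′,ρε) ≤ k+n+1 for large W.

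The algorithm must inspect the good leaf or the good tip. Otherwise, change to −W the reward of the action it returns at these two states. This preserves Assumption 2.2, the run and $g^*$, while the returned policy now loses γ + o(1) > ε.

Choose the marks, the good group and the good tip independently and uniformly. Consider any search of the leaves that continues until the good leaf is found, and let Θ ≤ kn be the number of leaves it inspects. The number of marked leaves found is uniform on {1,…,k}. Give a group the potential (i+1)/2 if its mark has not been found and i of its leaves are uninspected, and 0 otherwise. Potentials never increase, and an inspection lowers their sum by at most 1 in conditional expectation. Each group whose mark is found has lost (n+1)/2. Therefore EΘ ≥ (n+1)(k+1)/4.

Obtain such a search by running the algorithm for at most kn inspections, reporting that every inspected tip is bad, and then completing the search arbitrarily. The reports are true except with probability at most kn/m. When they are true, the algorithm inspects at least Θ states. Consequently

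$$R'(k+n+1)\ge(n+1)(k+1)/4-(kn)^2/m.$$

Letting m and then k tend to infinity gives R′ ≥ (n+1)/4. If σ ≤ ρ, every n is admissible. If σ > ρ, the largest admissible n satisfies n+1 ≥ σ/(σ−ρ). This proves part 1.

For part 2, define p by p/(1+p) = ε/W. State 0 has reward (1+p)/4. With probability p it leads to one of n leaves, chosen uniformly, and otherwise it stays at 0. Leaves lead to 0 with reward 0. Each state has two identical actions, and u = −l = W.

Suppose that a fraction φ of the leaves is not inspected. At those leaves, give the returned action reward −W and the other action reward W. Assumption 2.2 still holds, and the returned policy loses 2εφ. Hence φ ≤ 1/2, both for algorithms and for certificates. Since inspecting all leaves suffices, the bounds on N follow. A transition enters a leaf with conditional probability at most p ≤ 2ε/W. Visiting n/2 leaves thus takes at least nW/(4ε) transitions on average. □

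When both methods have the same accuracy, so that ρ = 1, a finite ratio is therefore possible exactly when σ > 1. In that range, the limit of R as ζ → 0 is within a factor 8 of the best ratio that any algorithm can achieve.

**Remark 5.2** Algorithm 𝒜(ε,ζ) solves no linear system and stores only the inspected part of the model. Step 1 compares the roots of |A(0)| affine functions of θ. It leaves (u−U)/(1+λ) unchanged, so storing this ratio in place of U avoids any pass over B. A simulated transition then costs a number of operations proportional to the number of nonzero transition probabilities at the current state.
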